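# Stability Thresholds: How Much Amplification Linear RNNs Need for State-Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear RNNs with non-expansive state transitions, such as Gated DeltaProduct, can recognize every regular language, but the known constructions use a depth that grows with the language. One layer suffices for an $n$-state automaton if products of transition matrices may have spectral norm $\sqrt n$. We study the range between these cases. Call a linear RNN $M$-stable if every product of consecutive transition matrices has spectral norm at most $M$. We consider models of any width with continuous layers, bounded states and an output margin, evaluated in exact arithmetic. For fixed $\varepsilon>0$ and all $1<M\le(\frac12-\varepsilon)\sqrt n$, we prove that the depth needed to recognize all $n$-state regular languages is $\Theta(n/\log 2M)$. For $M\ge\sqrt{n/2}$ it is one. Changing $M$ by a constant factor therefore changes the depth from $\Theta(n/\log n)$ to a single layer. In this setting, no parameterization with a dimension-independent stability constant recognizes all regular languages at a fixed depth. This answers the dimension-independent form of a question of Siems et al. (2025).

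## 1 Introduction

Linear RNNs combine parallel training with a fixed-size state, and their ability to track an automaton depends on which state-transition matrices they allow. Gated DeltaProduct [1] uses matrices of norm at most one. It recognizes any regular language with a language-dependent number of layers. RWKV-7 [3] needs only four layers once it may use copy matrices of norm $\sqrt2$, but its products can then grow without bound. Siems et al. [1, Section 4.1] ask whether a continuous parameterization can offer both stability and a fixed depth.

Their Appendix B.6 makes the question quantitative. It measures stability by a bound $M$ on the norms of products of transition matrices. Householder products have $M=1$, and the Boolean matrices of an $n$-state automaton have $M=\sqrt n$. This leaves room for a large improvement. A few wide layers might handle every automaton with $M=2$, or $L$ layers might share the cost and need only $M=n^{1/(2L)}$.

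We show that neither is possible. For continuous models with bounded states and an output margin, in exact arithmetic, our contributions are the following.

- **A lower bound for every $M$.** An $M$-stable model with $L$ layers that recognizes a certain three-letter, $n$-state language must satisfy $n<4M^2+O(L\log 2M)$. Width, number of heads and matrix structure are unrestricted (Theorem 1).
- **A construction of the same form.** For $M>1$, one layer handles $\lfloor2M^2\rfloor$ states, and each additional layer handles $\lceil\log_3M^2\rceil$ more (Theorem 2).
- **A threshold.** At any depth $o(n/\log n)$, the best stability constant lies between $(\frac12-o(1))\sqrt n$ and $\sqrt{n/2}$. The value $\sqrt n$ in [1] can thus be improved by a factor $\sqrt2$, and by at most $2+o(1)$ (Corollary 3).

## 2 Background

**Linear RNNs.** As in [1, 2], a layer computes
$$H_t=A(x_t)H_{t-1}+B(x_t),\qquad \hat y_t=\mathrm{dec}(H_t,x_t).$$
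The first layer reads the tokens, and each later layer reads the output of the one before it. Decoders may pass their inputs along, which covers residual connections. We treat $H_t$ as a vector. Stacking heads and columns makes $A$ block diagonal, and the norm of a product is then the largest norm over the heads.

**Recognition.** We work in exact arithmetic under three assumptions.

- **(A1)** The functions $A$, $B$ and $\mathrm{dec}$ are continuous.
- **(A2)** The set of reachable states is bounded.
- **(A3)** After a nonempty word, the scalar output is at least $1$ if the word is in the language and at most $0$ otherwise.

Any fixed positive margin can be rescaled to (A3). A recognizer whose states and outputs take finitely many values can be made to satisfy all three assumptions, since functions on a finite set extend continuously. This includes the finite-precision constructions of [1].

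**Stability.** For $M\ge1$, a model is *$M$-stable* if, in every layer and on every input,
$$\|A(x_t)A(x_{t-1})\cdots A(x_i)\|\le M\qquad\text{for all }i\le t.$$
The definition in [1] is written for $i=1$. The two agree when the bound is required for every sequence of matrices from a parameterization. For an individual model we need all $i$, since a zero matrix at the first step would make the case $i=1$ vacuous.

**The test language.** Let $T_n$ be the monoid of all maps from $[n]=\{1,\dots,n\}$ to itself, where $n\ge2$. It is generated by the cycle $(1\,2\cdots n)$, the transposition $(1\,2)$, and the map that sends $n$ to $n-1$ and fixes the other points. Take these as letters, and let $\delta_w$ be the map performed by a word $w$. The language
$$\mathcal L_n=\{w:\delta_w(1)=1\}$$
has a deterministic automaton with $n$ states.

## 3 Related Work

Unconstrained transitions simulate any automaton in one layer [4]. PD-SSM [5] does so with a stable recurrence built from column one-hot matrices, whose spectral norm can reach the square root of the dimension. Stability with a dimension-dependent constant was therefore already known to be compatible with fixed depth. The fixed-depth delta-rule constructions for all regular languages [3, 6, 7] use expansive matrices. The non-expansive ones [1, 2, 7] use the Krohn–Rhodes decomposition [12] and a language-dependent depth.

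**Lower bounds for state-tracking.** Earlier bounds restrict eigenvalues [2], require diagonal transitions [8], or limit the number of Householder factors in one layer [7]. The closest setting to ours is that of Rochau [9], who characterizes the finite groups decided by bounded continuous stacks with given block sizes. Our assumptions are essentially his. Groups do not reveal the role of $M$, because one layer of permutation matrices tracks any finite group with $M=1$. Algebraic accounts that include rounding appear in [10, 11]. We know of no earlier bound on depth as a function of $M$.

**Techniques.** Lifting idempotents and removing one layer at a time are standard in Krohn–Rhodes complexity, where $T_n$ has complexity $n-1$ [13]. Our construction is an affine version of the nested-subset idea of Zeiger [14]. The lower bound uses the enveloping semigroup of Ellis [16], an averaged form of the commutator argument for Jordan's theorem [17], and the factorization bound for Hadamard matrices [18]. Its notion of degree is modeled on representation stability [19].

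## 4 The Trade-off between Stability and Depth

**Theorem 1.** *Let $M\ge1$ and $n\ge2$. If an $M$-stable linear RNN with $L$ layers recognizes $\mathcal L_n$ under (A1)–(A3), then*
$$n<4M^2+12040\,L\,\lceil\log_2 2M\rceil .$$

**Theorem 2.** *Let $M>1$. Every language with an $n$-state deterministic automaton is recognized by an $M$-stable linear RNN whose states take finitely many values and whose depth is*
$$1+\left\lceil\frac{\max(n-2M^2,\,0)}{\lceil\log_3M^2\rceil}\right\rceil .$$

Let $L(n,M)$ be the least depth at which $M$-stable models recognize all $n$-state languages under (A1)–(A3). The two theorems give the following.

**Corollary 3.** *For fixed $\varepsilon>0$, we have $L(n,M)=\Theta(n/\log2M)$ uniformly over $1<M\le(\frac12-\varepsilon)\sqrt n$. For $M\geq\sqrt{n/2}>1$, we have $L(n,M)=1$. Any depth $o(n/\log n)$ requires $M\ge(\frac12-o(1))\sqrt n$.*

| Stability constant $M$ | Worst-case depth $L(n,M)$ |
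|---|---|
| $1$, as in Gated DeltaProduct | $\Omega(n)$ |
| any constant above $1$ | $\Theta(n)$ |
| $n^{c}$ with $0<c<\frac12$ | $\Theta(n/\log n)$ |
| $0.49\sqrt n$ | $\Theta(n/\log n)$ |
| $0.71\sqrt n$ | $1$ |

**Proof idea.** The difficulty in Theorem 1 is that a layer need not represent $T_n$. Two words with the same effect on the automaton may have unrelated matrices, and a nonlinear decoder can exploit this. We therefore study, for each $k$, a compact group through which the layer follows permutations of $k$ surviving states. Averaging out its kernel leaves a representation of the symmetric group on symmetric tensors, to which we assign an integer degree $d_k$.

Suppose the layer still distinguishes the permutations of $k$ states, and let $k$ increase. There are three possibilities.

1. The degree stays zero. Then norms grow exponentially in the number of steps.
2. The degree is positive and fails to increase at some step. Then nearly all $k$ states can be merged into two without losing the information, which forces $4M^2>k-2d_k$.
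3. The degree keeps increasing. Then the layer factorizes a large Hadamard matrix, and norms again grow exponentially.

Below the threshold, the second case is excluded. The layer must then ignore the even permutations of some $n-O(\log2M)$ states. We can hold it fixed and leave a smaller copy of the problem to the next layer.

**Remark 1.** A family of matrices whose products are bounded by one constant in all dimensions needs $\Omega(n)$ layers for $\mathcal L_n$. Likewise, any four-layer construction satisfying (A1)–(A3) contains products of norm at least $(\frac12-o(1))\sqrt n$. Short convolutions do not change these conclusions. Recent inputs can be stored in an extra layer with a shift matrix of norm one [9, Remark 11], which at most doubles $L$.

## 5 Conclusion and Future Work

Under (A1)–(A3), the first layer is worth $\Theta(M^2)$ states, up to a logarithmic term, and each further layer is worth only $\Theta(\log2M)$ when $M>1$. Depth is therefore a poor substitute for amplification.

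**Limitations.** The constant in Theorem 1 is large, so the result is asymptotic. It does not cover unbounded states, vanishing margins or computation by rounding. The matrices in Theorem 2 are not low-rank updates, and its layers can have width $n^{O(\log 2M)}$.

**Future Work.** We have not located the threshold within the window from $\frac12\sqrt n$ to $\sqrt{n/2}$. We conjecture that it lies at the upper end.

# Supplementary Material

Appendix A proves the statement about a single layer. Appendix B derives Theorem 1 from it and proves Theorem 2.

**Notation.** Maps are composed from right to left. $\mathrm{Sym}_k$ and $\mathrm{Alt}_k$ are the symmetric and alternating groups on $[k]$, and $\tau_i$ is the transposition $(2i-1\ \ 2i)$. The Frobenius norm is $\|\cdot\|_F$. Random elements of compact groups are Haar distributed, and random signs are uniform.

We use two classical facts. Every nonempty compact semigroup of matrices contains an idempotent [20]. Every non-bijective map of a finite set to itself is a product of *elementary merges*, which send one point to another and fix the rest [15].

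## A. Bounded Covers of the Full Transformation Monoid

### A.1 Levels and degrees

An *$M$-bounded cover* of $T_n$ is a compact semigroup $\mathcal S$ of real matrices with two continuous homomorphisms. The first is a surjection $\pi:\mathcal S\to T_n$. The second is a linear action on a finite-dimensional Euclidean space $V$, with $\|sv\|\le M\|v\|$ for all $s\in\mathcal S$. We call $s$ a *lift* of $\pi(s)$.

**Levels.** Let $\epsilon_k(i)=\min(i,k)$, and let $e_{n+1}$ be the identity matrix. For $k=n,\dots,1$, the lifts of $\epsilon_k$ in $e_{k+1}\mathcal Se_{k+1}$ form a nonempty compact semigroup. Choose in it an idempotent $e_k$ of least matrix rank. Then $e_je_k=e_ke_j=e_j$ for $j\le k$. Put
$$\mathcal S(j,k)=e_k\mathcal Se_j,\qquad V_k=e_kV.$$
We regard an element of $\mathcal S(j,k)$ as a lift of a map $[j]\to[k]$, and every such map has a lift. The element acts as a linear map $V_j\to V_k$. For $j\le k$, the element $e_j\in\mathcal S(j,k)$ lifts the inclusion and acts as the inclusion $V_j\subseteq V_k$.

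The lifts of permutations in $\mathcal S(k,k)$ form a compact group $G_k$ with identity $e_k$. Indeed, the closure of the powers of such a lift $s$ contains an idempotent $e$. It lifts $\epsilon_k$ and satisfies $e=e_kee_k$, so minimality of the rank gives $e=e_k$. If $s^{j_\nu}\to e_k$, any limit point of $s^{j_\nu-1}$ is an inverse of $s$, where $s^0=e_k$. Let $N_k$ be the kernel of $G_k\to\mathrm{Sym}_k$.

A level $k\ge5$ is *hidden* if every even permutation has a lift in $G_k$ that acts as the identity on $V_k$.

**Degrees.** Let $\mathcal S$ act on symmetric operators on $V$ by $s\cdot X=sXs^\top$, so that $\|s\cdot X\|_F\le M^2\|X\|_F$. Let $W_k$ consist of those $X$ that have range in $V_k$ and are fixed by $N_k$. Then $\mathrm{Sym}_k$ acts on $W_k$.

The *degree* $d_k$ is the largest $d\le k/2$ such that some nonzero $X\in W_k$ is negated by each of $\tau_1,\dots,\tau_d$. We set $d_k=0$ if there is no such $d\ge1$. Two consequences will be used.

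**(F1)** If $d_k\le d$ and $X\in W_k$ is negated by $d$ disjoint transpositions, then $X$ is fixed by every transposition $\tau$ disjoint from them. Otherwise $X-\tau\cdot X$ would be nonzero and negated by $d+1$ disjoint transpositions.

**(F2)** If $d_k=0$, then $\tau_1$, and hence all of $\mathrm{Sym}_k$, acts trivially on $W_k$. In coordinates on $V_k$ where $G_k$ acts orthogonally, every symmetric matrix commuting with $N_k$ therefore commutes with $G_k$. In particular, every $N_k$-invariant inner product is $G_k$-invariant.

**Adding two points.** For $2\le k\le n-2$, choose $p_+,p_-\in\mathcal S(k+2,k)$ lifting the maps that fix $[k]$ and send $(k+1,k+2)$ to $(1,2)$ and to $(2,1)$, respectively. Since $p_\pm e_k\in N_k$, we can replace $p_\pm$ by $(p_\pm e_k)^{-1}p_\pm$ and assume that $p_\pm e_k=e_k$. Define linear maps $V_{k+2}\to V_k$ by
$$\bar p=\tfrac12(p_++p_-),\qquad\Delta=\tfrac12(p_+-p_-).$$
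On $V_k$, the map $\bar p$ is the identity and $\Delta$ is zero. The level of $p_\pm$ will be clear from context.

### A.2 A hidden level near the top

Set
$$\kappa=\lceil\log_22M\rceil,\qquad m=6000\kappa,\qquad D=8\kappa,\qquad R=2m+5D=12040\kappa.$$
Then $(1+2^{-10})^m>2^{8\kappa}\ge256M^4$ and $2^D>M^8$.

**Proposition 4.** *In an $M$-bounded cover of $T_n$ with $n\ge4M^2+R$, the level $k=n-2m-3D$ is hidden.*

*Proof.* We use Lemmas 5, 7 and 9 below. Note that $k\ge4M^2+2D\geq5$. Suppose level $k$ is not hidden. By Lemma 5, some $j$ with $k\le j\le k+2m$ has $d_j\ge1$.

Whenever $k\le j<n$ and $1\le d_j<D$, we have $j-2d_j+2>4M^2$, so Lemma 7 gives $d_{j+1}>d_j$. Hence some level $j\le k+2m+D=n-2D$ has $d_j\ge D$. Lemma 9 then gives $2^D\le M^8$, a contradiction. ∎

### A.3 Degree zero

**Lemma 5.** *Let $k\ge5$ and $k+2m\le n$. If level $k$ is not hidden and $d_{k+2i}=0$ for $0\le i\le m$, then $(1+2^{-10})^m\le256M^4$.*

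*Proof.* Write $V^i,G^i,N^i,e^i$ for the objects at level $k+2i$. Define inner-product norms on the spaces $V^i$, from the top down, by
$$\|v\|_m^2=\mathbb E_{\gamma\in N^m}\|\gamma v\|^2,\qquad \|v\|_{i-1}^2=\mathbb E_{\gamma\in N^{i-1}}\|\gamma v\|_i^2 .$$
By (F2), $\|\cdot\|_i$ is $G^i$-invariant. For $s\in\mathcal S(k+2m,k)$ and $v\in V^m$,
$$\|sv\|_0\le M\|v\|\le M^2\|v\|_m. \tag{1}$$
The first inequality holds because $\|sv\|_0^2$ is an average of terms $\|s'v\|^2$ with $s'\in\mathcal S$. The second holds because $\|v\|\le M\|\gamma v\|$ for $\gamma\in N^m$.

Let $U^i\subseteq V^i$ be the subspace given by Lemma 6 for $\|\cdot\|_i$. Since level $k$ is not hidden, $U^0\ne0$. Fix a unit vector $w_0\in U^0$ and put $\varphi=\langle w_0,\cdot\rangle_0$.

We construct a random vector $v_i\in V^i$ and a random functional $\varphi_i=\varphi\circ s_i$, with $s_i\in\mathcal S(k+2i,k)$. The law of $v_i$ will be $N^i$-invariant. Writing $E_i=\mathbb E\|v_i\|_i^2$, we will also have
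$$\mathbb E\,\varphi_i(v_i-hv_i)\ge E_i/8\qquad\text{for every lift }h\in G^i\text{ of }\tau_1. \tag{2}$$
Start with $v_0=\gamma w_0$ and $\varphi_0=\varphi\gamma^{-1}$ for random $\gamma\in N^0$. Then $E_0=1$, and Lemma 6(ii) gives (2).

*The inductive step.* Let $\psi=\varphi_{i-1}\Delta$, a random functional on $V^i$. Let $w\in U^i$ satisfy $\psi(u)=\langle w,u\rangle_i$ for all $u\in U^i$, and put $\eta=\mathbb E\|w\|_i^2$. Independently draw a sign $\xi$ and $\gamma\in N^i$, and set
$$v_i=\gamma(v_{i-1}+\xi w),\qquad \varphi_i=\varphi_{i-1}p_\xi\gamma^{-1}=(\varphi_{i-1}\bar p+\xi\psi)\gamma^{-1}.$$
Invariance of the law of $v_{i-1}$ gives $\mathbb E\|v_{i-1}\|_i^2=E_{i-1}$. Hence $E_i=E_{i-1}+\eta$.

Write $h'=\gamma^{-1}h\gamma$. Terms linear in $\xi$ have mean zero, so
$$\mathbb E\,\varphi_i(v_i-hv_i)=\mathbb E\,\varphi_{i-1}(v_{i-1}-\bar ph'v_{i-1})+\mathbb E\langle w,w-h'w\rangle_i .$$
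For each $\gamma$, both $p_\pm h'e^{i-1}$ are lifts of $\tau_1$ in $G^{i-1}$. The first term is therefore at least $E_{i-1}/8$. The second is at least $\eta/8$ by Lemma 6(ii). This proves (2).

*The increment is large.* The permutation exchanging $1$ and $2$ with the first and second new point, respectively, is even. By Lemma 6(i) it has a lift $g\in G^i$ with $(g-I)V^i\subseteq U^i$. The elements $h_\pm=p_\pm ge^{i-1}\in G^{i-1}$ lift the identity and $\tau_1$, respectively. Put
$$u=(g-I)h_+^{-1}v_{i-1}\in U^i.$$
Since $h_+\in N^{i-1}$, the vector $h_+^{-1}v_{i-1}$ has the same law as $v_{i-1}$, and so $\mathbb E\|u\|_i^2\le4E_{i-1}$. Since $\psi$ vanishes on $V^{i-1}$,
$$\mathbb E\langle w,u\rangle_i=\mathbb E\,\psi(u)=\tfrac12\,\mathbb E\,\varphi_{i-1}(v_{i-1}-h_-h_+^{-1}v_{i-1})\ge E_{i-1}/16.$$
Cauchy–Schwarz gives $\eta\ge2^{-10}E_{i-1}$. Thus $E_m\ge(1+2^{-10})^m$.

Finally, (1) and (2) give $E_m/8\le2M^2\sqrt{E_m}$, that is, $E_m\le256M^4$. ∎

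**Lemma 6.** *Let $k\ge5$ and $d_k=0$, and give $V_k$ a $G_k$-invariant inner product. There is a $G_k$-invariant subspace $U\subseteq V_k$ such that:*

*(i) every even permutation has a lift $g\in G_k$ with $(g-I)V_k\subseteq U$;*

*(ii) $\mathbb E_{\gamma\in N_k}\langle w,\gamma^{-1}h\gamma w\rangle\le\frac78\|w\|^2$ for all $w\in U$ and $h\in G_k\setminus N_k$.*

*Proof.* Split $V_k$ orthogonally into irreducible $G_k$-subspaces. Let $U$ be the sum of those summands whose kernel is contained in $N_k$.

**(i)** The kernel of any other summand maps onto a nontrivial normal subgroup of $\mathrm{Sym}_k$, which contains $\mathrm{Alt}_k$. If two normal subgroups have images containing $\mathrm{Alt}_k$, so does their intersection, because it contains their commutators and $\mathrm{Alt}_k$ is perfect. Thus every even permutation has a lift acting trivially on $U^\perp$.

**(ii)** Work on one summand of $U$. Let $\overline{\mathrm{tr}}$ be the trace divided by the dimension, and put $|Z|^2=\overline{\mathrm{tr}}(Z^\top Z)$. By (F2) and irreducibility,
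$$\mathbb E_{\gamma\in N_k}\,\gamma^{-1}Z\gamma=\overline{\mathrm{tr}}(Z)\,I\qquad\text{for symmetric }Z. \tag{3}$$
Let $\mu$ be the minimum of $|g-I|^2$ over the compact set $G_k\setminus N_k$. It is positive by the choice of the summand. Let $g$ attain it.

Some conjugate $g'$ of $g$ has an image in $\mathrm{Sym}_k$ that does not commute with that of $g$, since $\mathrm{Sym}_k$ has no nontrivial abelian normal subgroup. For every $\gamma\in N_k$, the commutator $c$ of $g$ and $\gamma^{-1}g'\gamma$ then lies outside $N_k$. With $a=g-I$ and $b=\gamma^{-1}g'\gamma-I$,
$$\mu\le|c-I|^2=|ab-ba|^2\le2|ab|^2+2|ba|^2 .$$
By (3), $\mathbb E\,bb^\top=\mathbb E\,b^\top b=\mu I$. Averaging gives $\mu\le4\mu^2$, so $\mu\ge\frac14$.

For $h\notin N_k$ it follows that $\overline{\mathrm{tr}}(h)=1-\frac12|h-I|^2\le\frac78$. Apply (3) to $Z=\frac12(h+h^\top)$ and sum over the summands of $U$. ∎

### A.4 A degree that stops increasing

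**Lemma 7.** *If $k<n$, $d=d_k\ge1$ and $d_{k+1}\le d$, then $k-2d+2<4M^2$.*

*Proof.* Let $0\ne X\in W_k$ be negated by $\tau_1,\dots,\tau_d$. For an injection $\alpha:[2d]\to[k]$, put $X_\alpha=\rho\cdot X$, where $\rho$ is any permutation extending $\alpha$. This is well defined by (F1).

Call a probability measure on the lifts of $f\in T_k$ in $\mathcal S(k,k)$ *good for $f$* if
$$\mathbb E\,s\cdot X_\alpha=X_{f\alpha}\qquad\text{whenever }f\alpha\text{ is injective}.$$
The convolution of good measures for $f$ and $f'$ is good for $ff'$.

*Every map has a good measure.* For a permutation, any lift will do. It remains to treat a map $f$ that identifies just two points $u,u'$ and misses just one value $z$.

For each $\rho\in\mathrm{Sym}_k$, fix lifts $g_\rho\in G_k$ and $h_\rho\in G_{k+1}$, where $\rho$ is extended by fixing $k+1$. For random $\rho$ and $\gamma\in N_{k+1}$, the element $\iota=h_\rho^{-1}\gamma g_\rho$ lifts the inclusion $[k]\to[k+1]$. Define $J:W_k\to W_{k+1}$ by $JY=\mathbb E\,\iota\cdot Y$. If $\Pi$ denotes averaging over $N_{k+1}$, then $J=\mathbb E_\rho\,\rho^{-1}\Pi\rho$. Hence $J$ commutes with $\mathrm{Sym}_k$.

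Let $p\in\mathcal S(k+1,k)$ lift the extension of $f$ by $k+1\mapsto z$. We claim that the law of $p\iota$ is good for $f$. If $f\alpha$ is injective, then one of $u,u'$, say $u$, lies outside the image of $\alpha$. The tensor $JX_\alpha$ is negated by $d$ disjoint transpositions inside that image. By (F1) at level $k+1$, it is fixed by a lift $g\in G_{k+1}$ of $(u\ \ k+1)$. Therefore
$$\mathbb E\,(p\iota)\cdot X_\alpha=p\cdot JX_\alpha=(pg)\cdot JX_\alpha=\mathbb E\,(pg\iota)\cdot X_\alpha.$$
Every $pg\iota$ lifts the permutation that sends $u$ to $z$ and agrees with $f$ elsewhere. It lies in $G_k$ and sends $X_\alpha$ to $X_{f\alpha}$. This proves the claim.

*A smaller cover.* Consider the maps that fix $3,\dots,2d$ and preserve the set $\{1,2,2d+1,\dots,k\}$. Numbering that set in increasing order identifies them with $T_{n'}$, where $n'=k-2d+2$. Let $\mathcal S'$ be the closure of the union of the supports of all good measures for these maps. It is a semigroup because good measures are closed under convolution. It is thus an $M$-bounded cover of $T_{n'}$. Choose its levels as in A.1 and mark the resulting objects with primes.

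We show that $d'_2=1$, after which Lemma 8 completes the proof. Let $\mathcal P\subseteq\mathcal S'$ be the compact semigroup of lifts of $\epsilon_2$ and $\tau_1\epsilon_2$ in $T_{n'}$. Give these lifts the signs $+1$ and $-1$, respectively. The sign is multiplicative, and $G'_2\subseteq\mathcal P$. Put $Z(s)=\mathrm{sgn}(s)\,s\cdot X$.

If $s'$ is drawn from a good measure for either of these two maps, then
$$\mathbb E\,Z(s')=X,\qquad \mathbb E\,Z(ss')=Z(s)\quad\text{for all }s\in\mathcal P.$$
Choose $s$ maximizing $\|Z(s)\|_F$ on $\mathcal P$. The first identity shows that $Z(s)\ne0$. The second, with strict convexity of the squared norm, shows that $Z(ss')=Z(s)$ on the support of each such measure. By continuity this holds for all $s'\in\mathcal P$.

Let $X'=\mathbb E_{g\in G'_2}Z(g)$. Its range lies in $V'_2$, and $g\cdot X'=\mathrm{sgn}(g)X'$ for $g\in G'_2$. It is nonzero because $\mathrm{sgn}(s)\,s\cdot X'=\mathbb E_g Z(sg)=Z(s)$. Hence $d'_2=1$. ∎

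**Lemma 8.** *If an $M$-bounded cover of $T_n$ has $d_2=1$, then $n<4M^2$.*

*Proof.* Let $0\ne X\in W_2$ satisfy $g\cdot X=\mathrm{sgn}(g)X$ for $g\in G_2$, and let $j=\lfloor n/2\rfloor$. With independent signs $\xi_i$, define
$$F_1=e_2,\qquad F_i=F_{i-1}p_{\xi_i}\in\mathcal S(2i,2)\quad(2\le i\le j).$$
View $F_i$ as a map $V_{2i}\to V_2$. For independent random $g\in G_2$, put $C=\mathbb E\,gF_jF_j^\top g^\top$. This is positive definite on $V_2$, since $F_j$ is onto. It satisfies $gCg^\top=C$ for all $g\in G_2$. Also $\sigma C\sigma^\top\preceq M^2I$ for every $\sigma\in\mathcal S(2,2i)$, because $\sigma gF_j\in\mathcal S$.

Change coordinates by replacing $F_i$, $\sigma$, $g$ and $X$ with
$$C^{-1/2}F_i,\qquad\sigma C^{1/2},\qquad C^{-1/2}gC^{1/2},\qquad C^{-1/2}XC^{-1/2}.$$
Now $G_2$ acts orthogonally, $\|\sigma\|\le M$, and $\mathbb E\,gF_jF_j^\top g^\top=I$.

Let $P$ be the orthogonal projection onto the range of $X$, and let $b>0$ be its rank. Since $P$ commutes with $G_2$,
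$$\mathbb E\|PF_j\|_F^2=b. \tag{4}$$
An odd element $g$ exchanges the positive and negative spectral subspaces of $X$, so $\mathrm{tr}(Pg)=0$.

Since $\xi_i$ is independent of $F_{i-1}$ and $\bar p$ is the identity on $V_{2i-2}$,
$$\mathbb E\|PF_i\|_F^2=\mathbb E\|PF_{i-1}\bar p\|_F^2+\mathbb E\|PF_{i-1}\Delta\|_F^2\ge\mathbb E\|PF_{i-1}\|_F^2+\mathbb E\|PF_{i-1}\Delta\|_F^2 .$$
Let $\sigma\in\mathcal S(2,2i)$ lift $(1,2)\mapsto(2i-1,2i)$. The elements $g_\pm=F_{i-1}p_\pm\sigma$ lie in $G_2$ and have opposite signs. Hence
$$M^2\|PF_{i-1}\Delta\|_F^2\ge\|PF_{i-1}\Delta\sigma\|_F^2=\tfrac14\|P(g_+-g_-)\|_F^2=b/2.$$
Taking $\sigma=e_2$ similarly gives $M^2\|PF_1\|_F^2\ge b$. Summing and using (4), we obtain $M^2\ge1+(j-1)/2>n/4$. ∎

### A.5 Large degree

**Lemma 9.** *If $1\le d\le d_k$ and $k+2d\le n$, then $2^d\le M^8$.*

*Proof.* Let $X\in W_k$ be negated by $\tau_1,\dots,\tau_d$, with $\|X\|_F=1$. For $x,y\in\{0,1\}^d$, choose lifts as follows.

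- $\sigma_x\in\mathcal S(k,k+2d)$ lifts the injection that moves $(2i-1,2i)$ to $(k+2i-1,k+2i)$ whenever $x_i=1$ and fixes all other points.
- $F_y\in\mathcal S(k+2d,k)$ lifts the map that fixes $[k]$ and sends $(k+2i-1,k+2i)$ to $(2i-1,2i)$ if $y_i=0$, and to $(2i,2i-1)$ if $y_i=1$.

Then $F_y\sigma_x\in G_k$ lifts $\prod_i\tau_i^{x_iy_i}$. The matrices $u_y=F_y^\top XF_y$ and $v_x=\sigma_x\cdot X$ have Frobenius norm at most $M^2$, and $\langle u_y,v_x\rangle=(-1)^{x\cdot y}$. The Hadamard matrix with entries $(-1)^{x\cdot y}$ has spectral norm $2^{d/2}$, so
$$4^d=\sum_{x,y}(-1)^{x\cdot y}\langle u_y,v_x\rangle\le2^{d/2}\cdot2^dM^4 .$$
This is the claim. ∎

## B. Depth of Stable Linear RNNs

### B.1 Proof of Theorem 1

**Passing to limits of words.** Let $K$ be the closure of the set of reachable joint states of all layers. It is compact by (A2). By (A1), each word $w$ acts by a continuous map $\Phi_w:K\to K$.

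For $q\in[n]$, let $K_q$ be the closure of the joint states reached by words with $\delta_w(1)=q$. These sets are nonempty and cover $K$. They are also disjoint. For $q\ne q'$, some nonempty word sends $q$ to $1$ and $q'$ to $2$. The output after that word is continuous in the starting state, and by (A3) it is at least $1$ on $K_q$ and at most $0$ on $K_{q'}$. We obtain a continuous label $\lambda:K\to[n]$ with $\lambda\Phi_w=\delta_w\lambda$.

Let $\mathcal E$ be the closure of the maps $\Phi_w$ in $K^K$ under pointwise convergence. It is compact by Tychonoff's theorem. It is closed under composition: continuity of $\Phi_w$ gives $\Phi_w\mathcal E\subseteq\mathcal E$, and pointwise limits in the left factor give $\mathcal E\mathcal E\subseteq\mathcal E$. Each $s\in\mathcal E$ satisfies $\lambda s=\delta_s\lambda$ for a unique $\delta_s\in T_n$, and $s\mapsto\delta_s$ is a continuous homomorphism. For every $\ell$, the first $\ell$ layers of $s(z)$ depend only on the first $\ell$ layers of $z$.

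**Holding the layers fixed one at a time.** Suppose that $n\ge4M^2+LR$, and put $n_\ell=n-\ell R$. We prove the following for $\ell=0,\dots,L$.

> $(*_\ell)$ There is $z\in K$ with $\lambda(z)\le n_\ell$ such that every $f\in T_{n_\ell}$ is the restriction of some $\delta_s$, where $s\in\mathcal E$ and $s(z)$ agrees with $z$ in the first $\ell$ layers.

For $\ell=0$, take the initial state. For $\ell=L$, the statement gives $s(z)=z$, so every map of $[n_L]$ fixes $\lambda(z)$. This is impossible because $n_L\ge4$. The induction will therefore prove the theorem.

Assume $(*_\ell)$ with $\ell<L$. Let $K'$ consist of the points of $K$ that agree with $z$ in the first $\ell$ layers, and put
$$\mathcal E'=\{s\in\mathcal E: s(z)\in K',\ \delta_s([n_\ell])\subseteq[n_\ell]\}.$$
Every $s\in\mathcal E'$ preserves $K'$, so $\mathcal E'$ is a closed subsemigroup. Let $\Omega$ be the projection of $K'$ to layer $\ell+1$. Let $\mathcal A$ be its affine hull, with direction space $V$.

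From all points of $K'$, a given word supplies the same inputs to layer $\ell+1$. It therefore updates that layer by a single affine map. The linear part has norm at most $M$, since this holds from reachable states and extends to $K$ by continuity.

Affine maps that converge pointwise on $\Omega$ also converge on $\mathcal A$. Hence each $s\in\mathcal E'$ induces an affine map $a_s:\mathcal A\to\mathcal A$ whose linear part has norm at most $M$ on $V$. The map
$$s\mapsto(a_s,\ \delta_s|_{[n_\ell]})$$
is a homomorphism. It is continuous because it is determined by the values of $s$ at finitely many points. Write these pairs as block-diagonal matrices, using homogeneous coordinates for $a_s$ and a Boolean matrix for the second component. By $(*_\ell)$, the image $\mathcal S$ is an $M$-bounded cover of $T_{n_\ell}$.

Since $n_\ell\ge4M^2+R$, Proposition 4 gives a hidden level $k>n_{\ell+1}$. Let $\Gamma\subseteq G_k$ be the compact subgroup acting trivially on $V_k$. Its elements act on $a_{e_k}(\mathcal A)$ by translations. These translations are zero, because their powers are bounded.

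Put $e=e_{n_{\ell+1}}$. The subsemigroup
$$\mathcal T=\{s\in\mathcal S:a_sa_e=a_e\}$$
thus contains $\Gamma$, and it also contains $e_{k-1}$. On $[k]$, these elements induce all even permutations and the merge $k\mapsto k-1$. Since $\mathrm{Alt}_k$ is 2-transitive, $\mathcal T$ induces every elementary merge, and therefore every non-bijective map of $[k]$. Every map of $[n_{\ell+1}]$ extends to such a map.

Choose $\tilde e\in\mathcal E'$ with image $e$, and put $z'=\tilde e(z)$. Then $\lambda(z')\le n_{\ell+1}$. Every element of $\mathcal E'$ with image in $\mathcal T$ fixes the first $\ell+1$ layers of $z'$. This is $(*_{\ell+1})$. ∎

### B.2 Proof of Theorem 2

Number the states so that the initial state is $1$, and put $r=\lceil\log_3M^2\rceil$. Then $1\le r<2M^2$ and $3^{r-1}<M^2$. Each layer will receive a sequence of maps on a finite state set.

While that set has more than $2M^2$ elements, use Lemma 10 to reduce its size by $r$. Suppose now that its size is $n\le2M^2$. Let $P_f$ be the Boolean matrix that applies $f$ to one-hot vectors, and set
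$$A_f=P_f\left(I-\tfrac1n\mathbf 1\mathbf 1^\top\right),\qquad B_f=\tfrac1nP_f\mathbf 1 .$$
The update $H\mapsto A_fH+B_f$ agrees with $P_f$ on one-hot vectors, so it tracks the state. Since $P_f$ preserves coordinate sums, $A_gA_f=A_{gf}$.

If $v$ has sum zero, the positive and negative parts of $P_fv$ have equal $\ell_1$ norm. Hence
$$\|P_fv\|_2^2\le\tfrac12\|P_fv\|_1^2\le\tfrac12\|v\|_1^2\le\tfrac n2\|v\|_2^2 .$$
Thus every product has norm at most $\sqrt{n/2}\le M$.

Each decoder passes its input along. The last decoder can then undo the relabelings of Lemma 10 and test whether the original state is accepting. All quantities take finitely many values. ∎

**Lemma 10.** *Let $1\le r<n$ and $3^{r-1}<M^2$. There is an $M$-stable layer with finitely many states that reads maps $f_t\in T_n$ and maintains sets $Q_t\subseteq[n]$ of size $n-r$, with $Q_0=[n-r]$ and $f_t(Q_{t-1})\subseteq Q_t$. It outputs $Q_t$ and the restriction $f_t:Q_{t-1}\to Q_t$, relabeled in increasing order as an element of $T_{n-r}$.*

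*Proof.* Call $(Y,Y')$ a *step* if $Y'\subset Y\subseteq[n]$, $|Y\setminus Y'|=1$ and $|Y|>n-r$. Take an orthonormal basis of vectors $u_{Y,Y'}$ indexed by steps. Define
$$A_fu_{Y,Y'}=\begin{cases}u_{f(Y),f(Y')}&\text{if }(f(Y),f(Y'))\text{ is a step},\\0&\text{otherwise.}\end{cases}$$
An image pair fails to be a step only when its two sets coincide or the larger one is too small. Both conditions persist under further maps, so $A_gA_f=A_{gf}$.

*Norm.* Each column of $A_f$ contains at most one $1$, so $\|A_f\|^2$ is the largest row sum. If $(Y,Y')$ maps to the step $(Z,Z')$, then $Y'=Y\cap f^{-1}(Z')$. Moreover, $Y$ is a union of nonempty subsets of the fibers $f^{-1}(z)$, one for each $z\in Z$. If these fibers have sizes $c_z\ge1$, the row sum is at most
$$\prod_{z\in Z}(2^{c_z}-1)\le\prod_{z\in Z}3^{c_z-1}\le3^{n-|Z|}\le3^{r-1}.$$

*Update.* The layer stores a chain $[n]=Y_0\supset\dots\supset Y_r$, with $|Y_j|=n-j$, as the vector
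$$h=\sum_{j<r}u_{Y_j,Y_{j+1}}.$$
Initially $Y_j=[n-j]$. For each $f$, fix a chain from $[n]$ down to $f([n])$ that removes one point at a time. Let $B_f$ be the sum of the basis vectors of those consecutive pairs in it that are steps.

Continue this fixed chain through $f(Y_0)\supseteq\dots\supseteq f(Y_r)$, deleting repetitions. Consecutive sets differ by one point, and the last set has size at most $n-r$. The first $r+1$ sets form the new chain. Its encoding is exactly $A_fh+B_f$, and its last member contains $f(Y_r)$. We take $Q_t$ to be that last member.

*Output.* The decoder also needs $Q_{t-1}$, so we use the state $H_t=(h_t,\theta h_{t-1})$ with a small $\theta>0$. Every product of the resulting transition matrices has the form
$$\begin{pmatrix}A_f&0\\ \theta A_g&0\end{pmatrix}\qquad\text{with }f,g\in T_n.$$
Its squared norm is at most $(1+\theta^2)3^{r-1}$, which is at most $M^2$ when $\theta$ is small enough. ∎
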